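# Post-Critical Equilibrium States of Convex Plates under Large Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the growth under large loads of the post-critical equilibrium states of a von Kármán plate resting on a flat rigid support is determined. The plate is an arbitrary bounded convex domain with clamped or simply supported edges, and the lateral load is compressive in every direction. At load $\lambda$, the least energy is $-\lambda^{9/2+o(1)}\int_{\partial\Omega}\ell^6$, where $\ell$ is the length of the longest boundary arc through a given point that stays within $\lambda^{-1/2}$ of a supporting line. The corresponding upper estimate holds, with no loss in the exponent, for every solution of the associated complementarity problem. The energy exponent is $3$ for a disk and $9/2$ for a convex polygon, and all intermediate values occur.

**Key Words.** Nonlinear complementarity problems, von Kármán plates, unilateral conditions, post-critical equilibrium states, coercive mappings, energy scaling laws.

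## 1. Introduction

Let $\Omega$ be a bounded open convex subset of $\mathbb R^2$, and let $E$ be a closed subspace of $H^2(\Omega)$ with $H_0^2\subset E\subset H^2\cap H_0^1$. Let $\langle\cdot,\cdot\rangle$ be an inner product on $E$ whose norm $\|\cdot\|$ is equivalent to that of $H^2$, and let $K=\{w\in E\mid w\ge0\}$, with dual cone $K^*$. Put

$$[w,v]=w_{xx}v_{yy}+w_{yy}v_{xx}-2w_{xy}v_{xy},$$

let $\xi(w)\in H_0^2$ solve $\Delta^2\xi=[w,w]$, and define

$$\langle C(w),v\rangle=\int_\Omega\xi(w)[w,v],\qquad N(w)=\|\Delta\xi(w)\|_{L^2}.$$

Let $L$ be a self-adjoint linear operator on $E$ such that, for some $c_1,c_2>0$,

$$c_1\int_\Omega|\nabla w|^2\le\langle Lw,w\rangle\le c_2\int_\Omega|\nabla w|^2,\qquad\text{for all }w\in E.\tag{1}$$

These assumptions are in force throughout. With $T(w)=w-\lambda Lw+C(w)$, we study the nonlinear complementarity problem (NCP) of finding $w\in K$ with

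$$T(w)\in K^*\quad\text{and}\quad\langle w,T(w)\rangle=0.$$

Its solutions are the equilibrium states of a plate lying on a flat support under a lateral load of intensity $\lambda$. Condition (1) holds, e.g., for uniform pressure on the edge. The mapping $T$ is the gradient of the energy

$$J(w)=\tfrac12\|w\|^2-\tfrac\lambda2\langle Lw,w\rangle+\tfrac14N(w)^2.$$

Cottle and Yao (Ref. 1) applied their existence theory to this problem, assuming that $T$ is pseudo-monotone and that $\langle w,T(w)\rangle$ is positive on large spheres. For existence and bifurcation of nonzero solutions, see Refs. 2–4. These results do not say how large the spheres must be, or how the buckled state grows as $\lambda\to\infty$. That question goes back to Friedrichs and Stoker (Ref. 5), who treated radially symmetric states of a circular plate without support. Scaling laws are also known when the edge displacement is prescribed instead of the edge force (Refs. 6 and 7), and there the exponent does not depend on the shape of the plate.

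Our purpose is to answer the question for every convex plate. For $s\in\partial\Omega$, let $\ell(s,\delta)$ be the supremum of the lengths of the boundary arcs through $s$ that lie within distance $\delta$ of a supporting line of $\Omega$. Put

$$\Phi(\lambda)=\lambda^{9/2}\int_{\partial\Omega}\ell(s,\lambda^{-1/2})^6\,ds.\tag{2}$$

We shall show that, for large $\lambda$, every solution of NCP satisfies $\|w\|^2+N(w)^2\le c\,\Phi(\lambda)$, and that

$$\min_KJ=-\lambda^{o(1)}\Phi(\lambda).$$

Thus, the growth is governed by the flatness of the edge at the scale $\lambda^{-1/2}$. To our knowledge, the exponent has not been determined before even for a rectangle.

In Section 2, we prove the a priori estimate. In Section 3, we prove an approximation theorem which converts in-plane compression into folds of small energy. Then in Section 4, we use it to obtain equilibrium states of nearly the largest possible size. Finally, in Section 5, we consider particular plates.

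## 2. A Priori Estimates for the Complementarity Problem

We write $f\lesssim g$ if $f\le cg$ for a constant $c$, and $f\approx g$ if also $g\lesssim f$. In this section, constants depend only on $\Omega$, $E$, and $L$. The open disk with center $z$ and radius $r$ is $\mathbb D(z,r)$, and $\mathbb D$ is the unit disk. Multiples of disks and ellipses are concentric. We put $d(z)=\operatorname{dist}(z,\partial\Omega)$.

For a unit vector $n$, let $y_n(z)=n\cdot z-\min_{z'\in\bar\Omega}n\cdot z'$. The *cap* of depth $t$ is $\{z\in\bar\Omega\mid y_n(z)\le t\}$. It is the convex hull of its boundary arc $\alpha(n,t)\subset\partial\Omega$, whose length is denoted by $|\alpha(n,t)|$.

For $\varphi\in C_c^\infty(\Omega)$, integration by parts gives

$$\int\varphi[w,w]=-\int\operatorname{cof}D^2\varphi:\nabla w\otimes\nabla w.\tag{3}$$

Moreover, $N(w)$ is the supremum of (3) over $\|D^2\varphi\|_{L^2}\le1$.

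**Lemma 2.1.** For $\delta>0$ and $s\in\partial\Omega$, let

$$R(s)=\sup\{|\alpha(n,t)|^2/t\mid t\ge\delta,\ s\in\alpha(n,t)\}.$$

Then $\int_{\partial\Omega}R^3\lesssim\delta^{-3}\int_{\partial\Omega}\ell(s,\delta)^6ds$.

**Proof.** Let $\alpha=\alpha(n,t)$ have length $a$, with $t\ge\delta$. We claim that $\alpha$ has a subarc of length $\approx a$ along which the tangent turns by $\lesssim t/a$. If $a\le4t$, take $\alpha$ itself. Otherwise, $\alpha$ contains the graph of a convex function with values in $[0,t]$ over an interval of length at least $a/4$, and we take the part over the middle third.

Divide this subarc into $2k$ equal pieces. At least $k$ of them turn by $\lesssim t/(ak)$, and hence lie within $O(t/k^2)$ of a supporting line. Choosing a suitable $k\approx(t/\delta)^{1/2}$, we find that

$$\ell(s,\delta)^2/\delta\gtrsim a^2/t$$

on a fixed proportion of $\alpha$. By the Vitali covering lemma,

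$$|\{R>\rho\}|\lesssim|\{\ell(\cdot,\delta)^2/\delta>c\rho\}|,\qquad\text{for all }\rho>0.$$

Multiply by $\rho^2$ and integrate. □

**Lemma 2.2.** Let $\psi$ be a Lipschitz convex function on $\bar\Omega$ vanishing on $\partial\Omega$. Let $\nu$ be a bounded measurable function on $\partial\Omega$ such that

$$|\psi(z)|\le\nu(s)|z-s|,\qquad\text{for all }z\in\Omega,\ s\in\partial\Omega.\tag{4}$$

Then for each $\eta>0$, there exists $\varphi\in C_c^\infty(\Omega)$ with

$$\|\varphi-\psi\|_\infty\lesssim\eta,\qquad\|D^2\varphi\|_{L^2}^2\lesssim\eta^{-1}\int_{\partial\Omega}\nu^3.$$

**Proof.** We may assume that $\psi<0$ in $\Omega$. Extend $\psi$ by zero. Its Hessian is then the sum of a positive semidefinite measure in $\Omega$, with trace $\mu$, and the boundary measure $-\nu_0\,n\otimes n\,ds$. Here, $n$ is the normal and $0\le\nu_0\le\nu$.

First we estimate $\mu$ on $O_t=\{z\in\Omega\mid|\psi(z)|>td(z)\}$. Choose disjoint disks $G_k=\mathbb D(z_k,2d(z_k))$, with $z_k\in O_t$, such that the disks $5G_k$ cover $O_t$. We have $|G_k\cap\partial\Omega|\gtrsim d(z_k)$. By (4), $\nu>t/20$ on $10G_k\cap\partial\Omega$. Since $\psi$ is unimodal on each line, (4) also gives

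$$d(z_k)^{-1}\int_{10G_k}|\nabla\psi|\lesssim\sup_{10G_k}|\psi|\lesssim\int_{G_k\cap\partial\Omega}\nu.$$

Test $\Delta\psi$ with the maximum of finitely many cutoff functions, the $k$th being $1$ on $5G_k$ and $0$ outside $10G_k$. In the limit, we get $\mu(O_t)\lesssim\int_{\{\nu>t/20\}}\nu$. Hence

$$\int_\Omega(\psi/d)^2\,d\mu\lesssim\int_{\partial\Omega}\nu^3.\tag{5}$$

The same covering argument shows that $\{|\psi|\ge\eta/2,\ 2^{-k}\le d<2^{1-k}\}$ has area $\lesssim2^{-k}|\{\nu>c\eta2^k\}|$. Summing over $k$, we obtain

$$\eta^2\int_{\{|\psi|\ge\eta/2\}}d^{-4}\lesssim\eta^{-1}\int_{\partial\Omega}\nu^3.\tag{6}$$

By convexity, $|\nabla\psi|\le|\psi|/d$. So the function

$$r=d\min\{1,\eta/|\psi|\}/100$$

varies by a bounded factor on each disk $\mathbb D(z,d(z)/2)$. Cover $\Omega$ by disks $D_j=\mathbb D(x_j,r(x_j))$ such that the disks $8D_j$ have bounded overlap, and let $\{\chi_j\}$ be an associated Whitney partition of unity. Let $g_j$ be a supporting affine function of $\psi$ at $x_j$ if $|\psi(x_j)|\ge\eta$, and let $g_j=0$ otherwise. Put $\varphi=\sum\chi_jg_j$.

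In both cases, $|\psi-g_j|\lesssim\eta$ on $4D_j$, which gives the first assertion. In the first case, convexity also gives $0\le\psi-g_j\lesssim\mu(8D_j)$ on $4D_j$. If all the disks $D_k$ meeting $D_j$ are of the first kind, it follows that

$$\int_{D_j}|D^2\varphi|^2\lesssim\sum_{D_k\cap D_j\neq\varnothing}\frac{\eta\,\mu(8D_k)}{r(x_k)^2}\lesssim\eta^{-1}\sum_{D_k\cap D_j\neq\varnothing}\int_{8D_k}(\psi/d)^2d\mu.$$

If both kinds occur, then $|\psi|\ge\eta/2$ and $|D^2\varphi|\lesssim\eta/d^2$ on $D_j$. In the remaining case, $\varphi=0$ on $D_j$. The result follows from (5) and (6). □

**Lemma 2.3.** Let $\psi$ and $\nu$ be as in Lemma 2.2, and suppose that $D^2\psi\ge2I$ on an open set $\Omega'\subset\Omega$. Then for all $w\in E$ and $\eta>0$,

$$\int_{\Omega'}|\nabla w|^2\lesssim\eta\|w\|^2+\Big(\eta^{-1}\int_{\partial\Omega}\nu^3\Big)^{1/2}N(w).$$

**Proof.** For $w\in C^\infty(\mathbb R^2)$, identity (3) holds for the zero extension of $\psi$, whose Hessian was described above. Therefore

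$$2\int_{\Omega'}|\nabla w|^2\le-\int_\Omega\psi[w,w]+\int_{\partial\Omega}\nu_0(\partial_sw)^2,$$

where $\partial_s$ is the tangential derivative. By density and the trace theorem, this holds for all $w\in H^2(\Omega)$. For $w\in E$, the last term vanishes. Now write $\psi=(\psi-\varphi)+\varphi$ and use Lemma 2.2. □

**Theorem 2.1.** For all sufficiently large $\lambda$, the following statements hold:

(i) $\lambda\langle Lw,w\rangle\le\frac12\|w\|^2+c\,\Phi(\lambda)^{1/2}N(w)$, for all $w\in E$.

(ii) Every solution of NCP satisfies $J(w)=-N(w)^2/4$ and
$$\|w\|^2+N(w)^2=\lambda\langle Lw,w\rangle\lesssim\Phi(\lambda).$$

(iii) $J$ attains its minimum on $K$, and every minimizer solves NCP.

**Proof.**

(i) Let $\delta>0$ be small. For each unit vector $n$, choose $z_n\in\partial\Omega$ with $y_n(z_n)=0$, and put

$$R_n=\sup_{z\in\Omega}\frac{|z-z_n|^2}{y_n(z)+\delta},$$

$$\psi(z)=\sup_n\max\{|z-z_n|^2-R_n(y_n(z)+\delta),\ -2R_ny_n(z)\}.$$

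Then $\psi$ is convex, Lipschitz, nonpositive, and zero on $\partial\Omega$. Both $z$ and $z_n$ lie in the cap of depth $y_n(z)+\delta$, so $R_n\le R(s)$ whenever $y_n(s)=0$. Thus (4) holds with $\nu=2R$. Where $d>\delta$, the first entry of each maximum is the larger, and hence $D^2\psi\ge2I$.

A homothety of ratio $1-O(\delta)$ about a fixed interior point maps $\Omega$ into $\{d>\delta\}$. Comparing $\nabla w$ at a point and at its image, we get

$$\int_\Omega|\nabla w|^2\lesssim\int_{\{d>\delta\}}|\nabla w|^2+\delta^2\|w\|^2.$$

By Lemma 2.1 and Lemma 2.3 with $\eta=\delta^2$,

$$\int_\Omega|\nabla w|^2\lesssim\delta^2\|w\|^2+\delta^{-5/2}\Big(\int_{\partial\Omega}\ell(s,\delta)^6ds\Big)^{1/2}N(w).$$

Take for $\delta$ a small multiple of $\lambda^{-1/2}$, and note that $\ell$ is nondecreasing in $\delta$.

(ii) This follows from (i) and $\langle w,T(w)\rangle=0$.

(iii) By (i), $J(w)\ge\frac14\|w\|^2-c\,\Phi(\lambda)$. By (1), (3), and the compact embedding of $H^2$ in $W^{1,4}$, both $\langle Lw,w\rangle$ and $N(w)$ are weakly sequentially continuous. So a minimizer exists. Its variational inequality is equivalent to NCP by Ref. 1, Lemma 3.1. □

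## 3. Approximation Results for Compressive Displacements

A *pair* $p=(u,w)$ on an open set $U\subset\mathbb R^2$ consists of locally Lipschitz mappings $u:U\to\mathbb R^2$ and $w:U\to\mathbb R$. Its strain and its energy at thickness $h$ are

$$S(p)=\nabla u+\nabla u^T+\nabla w\otimes\nabla w,\qquad F_h(p;V)=\int_V|S(p)|^2+h^2|D^2w|^2.$$

Let $Q(z,u,w)=2u\cdot z+w^2$, a nondegenerate quadratic form on $\mathbb R^5$, and put

$$Q_p(z,z')=Q(z-z',p(z)-p(z')).$$

An affine pair on a triangle has zero strain if and only if $Q_p$ vanishes for the three pairs of vertices.

A *motion* is a transformation

$$(u,w)\mapsto(u-w\nabla g-\tfrac12g\nabla g+k,\ w+g),$$

where $g$ is an affine function and $k$ is an affine vector field with skew gradient. Motions preserve $S$, $Q_p$, and $F_h$, and so does the reflection $w\mapsto-w$.

A *chart* $(z_0,B,A)$ consists of a point, an invertible matrix, and a positive number. In this chart, $p$ is represented by

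$$\hat p(\zeta)=\big(A^{-2}B^Tu(z_0+B\zeta),\ A^{-1}w(z_0+B\zeta)\big).$$

Then $S(\hat p)=A^{-2}B^TS(p)B$ and $Q_{\hat p}=A^{-2}Q_p$, motions correspond to motions, and

$$F_h(p;z_0+BV)\le|\det B|\,A^4|B^{-1}|^4F_{h/A}(\hat p;V).\tag{7}$$

Two charts are *comparable* if $B^{-1}B'$, $A'/A$, and their inverses are bounded.

Suppose that $S(p)$ is negative definite and that $A$ is a positive locally Lipschitz function on $U$. Write $m=|S(p)|$, and choose $B(z)$ with

$$B(z)^TS(p)(z)B(z)=-A(z)^2I.$$

Thus $|B^{-1}|\approx m^{1/2}/A$. We say that $(p,A)$ is *$M$-regular* if $p\in C^{1,1}_{\rm loc}$ and, for each $z\in U$, the chart $(z,B(z),A(z))$ maps $M^{-1}\mathbb D$ into $U$, with

$$|D^2\hat w|+|\nabla S(\hat p)|+|\nabla_\zeta\log A|\le M\quad\text{on }M^{-1}\mathbb D.$$

For $V\subset U$, let $V^+$ be the union of the ellipses $z+M^{-1}B(z)\mathbb D$ over $z\in V$.

The aim of this section is the following result.

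**Theorem 3.1.** Let $(p,A)$ be $M$-regular on $U$, and let $\gamma,h>0$. Then there is a pair $\tilde p=(\tilde u,\tilde w)$ on $U$, with $\tilde w\in H^2_{\rm loc}$, such that

$$\tilde w-w\approx A,\qquad|\nabla(\tilde w-w)|\lesssim m^{1/2},\tag{8}$$

$$|\tilde u-u|\lesssim A(m^{1/2}+|\nabla w|),\qquad|\nabla(\tilde u-u)|\lesssim m^{1/2}(m^{1/2}+|\nabla w|),\tag{9}$$

and, for every measurable $V\subset U$,

$$F_h(\tilde p;V)\lesssim h^2\int_{V^+}(1+A/h)^\gamma m^2A^{-2}.\tag{10}$$

The constants depend only on $M$ and $\gamma$.

**Remark 3.1.** The method of approximating by origami and then smoothing the folds is due to Conti and Maggi (Ref. 8), who obtained energy of order $h^{5/3}$ for a fold. See Ref. 9 for the von Kármán model. Sharp estimates for the confinement of a sheet were obtained recently in Ref. 10, by an iteration with folds that become smaller and flatter toward the boundary of each region. Lemma 3.5 below is an iteration of this kind, and we claim no novelty for the fact that the exponent $5/3$ can be improved. Our problem requires a one-sided approximation whose constants do not depend on the anisotropy of $S(p)$, so we give a complete proof.

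Before the proof, we need some definitions. An *origami* is a pair which is affine, with zero strain, on each polygon of a locally finite covering of $U$. By the Cauchy–Schwarz inequality, an origami satisfies $Q_p(z,z')\le0$ whenever $[z,z']\subset U$, with equality only if $w$ is affine on this segment. A point is a *vertex* unless, near it, the origami is affine on each side of some line. The other nonsmooth points form open segments, called *creases*.

Near a crease, after a motion,

$$w=\pm|t|,\qquad u=-\tfrac12t\nabla t,$$

for a nonconstant affine function $t$. Let $f$ be the even function, equal to $|t|$ for $|t|\ge1$, whose derivative interpolates linearly the values $0,\frac32,1$ at $0,\frac7{10},1$. Let $f_1(t)=\int_0^tf'^2$. Then $f_1(t)=t$ for $|t|\ge1$. To *round the crease with height $\tau$* is to replace the above pair by

$$w=\pm\tau f(t/\tau),\qquad u=-\tfrac12\tau f_1(t/\tau)\nabla t.$$

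The result is $C^{1,1}$, has zero strain, and is unchanged for $|t|\ge\tau$. The strip $|t|<\tau$ consists of three *bands*, on each of which $D^2w$ is a nonzero constant multiple of $\nabla t\otimes\nabla t$. Rounding commutes with charts, the height being divided by $A$.

An origami with a height assigned to each crease is of *finite type* if there are charts $(z_j,B_j,A_j)$ with the following properties:

(a) The ellipses $E_j=z_j+B_j\mathbb D$ cover $U$, and $\overline{2E_j}\subset U$.

(b) Each $2E_j$ meets a bounded number of the $2E_k$, and the corresponding charts are uniformly comparable.

(c) In these charts, the restrictions of the origami and its heights to $2\mathbb D$ belong, after suitable motions, to a finite list.

When working in one of these charts, we understand that the motion in (c) has been applied.

**Lemma 3.1.** Let $(p,A)$ be $M$-regular, and let $r>0$ be sufficiently small in terms of $M$. Then there is an origami $q=(u_q,w_q)$ of finite type on $U$ such that:

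(i) $w_q-w\approx r^{1/2}A$ and $|u_q-u|\lesssim r^{1/2}A(m^{1/2}+|\nabla w|)$.

(ii) The $j$th chart is comparable with $(z_j,rB(z_j),rA(z_j))$.

(iii) The list, and a bound for $\hat p$ in $C^1(2\mathbb D)$ in each chart, depend only on $M$ and $r$.

The constants in (i), (ii), and (b) are absolute.

**Proof.** Consider the chart $(z,rB(z),rA(z))$, followed by the motion which makes $\hat p(0)=0$, $\nabla\hat w(0)=0$, and $\nabla\hat u(0)$ symmetric. Call it a *small chart*. The second derivatives of $\hat u$ are linear combinations of first derivatives of $S(\hat p)-\nabla\hat w\otimes\nabla\hat w$. Hence, on every fixed disk,

$$\hat p(\zeta)=(-\zeta/2,0)+O(r)\quad\text{in }C^1.$$

Also, $A$ is constant there up to a factor $1+O(r)$, and coordinate changes between nearby small charts are isometries up to $O(r)$. Below, $o(1)$ refers to $r\to0$ and is uniform for fixed $M$.

*Step 1. Nodes.* Take a maximal $1$-separated set of *nodes* for the Riemannian metric $-S(p)/(rA)^2$. Move each node in turn by at most $1/10$ so that, in its small chart, it is at distance at least $c$ from every line through two, and every circle through three, previously placed nodes within distance $50$. This is possible with an absolute constant $c>0$, since each of the boundedly many curves excludes an area $O(c)$.

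The orientation and incircle determinants of nearby nodes are now bounded away from zero. So the Delaunay triangulations computed in different small charts agree, and are unaffected by further displacements of size $o(1)$. Their edges, their angles, and the dual Voronoi edges are bounded above and below.

*Step 2. Values at the nodes.* For each node $v$, choose a chart comparable with its small chart and of the form

$$B_v=\begin{pmatrix}a&0\\e&b\end{pmatrix},\qquad a,b,A_v\in2^{\mathbb Z},\quad e\in b\mathbb Z.$$

To do so, take $rB(v)$ lower triangular with corresponding entries $a_0,b_0>0$ and $e_0$. Round $a_0$, $b_0$, and $rA(v)$ to powers of two, and round $e_0a/a_0$ to $b\mathbb Z$. For nodes at bounded distance, the entries of $B_v^{-1}B_{v'}$ and the ratio $A_{v'}/A_v$ are dyadic rationals with bounded numerators and denominators.

Fix a power of two $\nu\approx r$, and move $v$ to a nearest point of $\nu B_v\mathbb Z^2$, as measured in its chart. Choose $\beta=r^{1/2}A(v)+O(\nu A_v)$ so that

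$$w_v=w(v)+\beta\in\nu A_v\mathbb Z.$$

Obtain $u_v$ by rounding $u(v)-\beta\nabla w(v)$, in the same chart, to $\nu A_v^2B_v^{-T}\mathbb Z^2$. In a small chart, the value $(u_v,w_v)$ at the node $\zeta$ is $(-\zeta/2,r^{-1/2})+o(1)$. In Step 3, we subtract the constant $r^{-1/2}$.

In the chart $(v,B_v,A_v)$, the positions and values of all nodes within a fixed distance lie in a fixed lattice. A motion with integer coefficients brings them into a bounded set and keeps them in a fixed lattice. Therefore, only finitely many such configurations occur up to motions.

*Step 3. Filling.* On a Delaunay triangle, let $(\bar u,\bar w)$ be the affine interpolant of the node values. Its strain $\bar S$ is $-I+o(1)$. Let $o$ and $\varrho$ be the circumcenter and circumradius for the metric $-\bar S$, and assign to $o$ the value

$$(\bar u(o)-\varrho\nabla\bar w,\ \bar w(o)+\varrho).$$

Then $Q$ vanishes between $o$ and each of the three nodes. This rule commutes with charts and motions.

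Each Delaunay edge $vv'$ has two adjacent centers $o,o'$. The triangles $voo'$ and $v'oo'$ are $o(1)$-perturbations of the uniformly nondegenerate triangles into which the nodes divide their Voronoi cells. So the quadrilaterals $vov'o'$ tile $U$. Up to $o(1)$ and a change of coordinates, such a quadrilateral has the data

$$v,v'=(0,\pm a),\qquad o=(k,0),\qquad o'=(k',0),\qquad k<k',\quad|k|\le k',$$

with $u=-z/2$ at all four points and $w=0,0,\varrho,\varrho'$, respectively. Here, $\varrho^2=a^2+k^2$ and $\varrho'^2=a^2+k'^2$. The parameters range over a compact set on which $a>0$ and $k<k'$.

Let $(t,H)$ be the intersection of the tangents at $k$ and $k'$ to the graph of $(a^2+x^2)^{1/2}$; that is,

$$H\varrho=a^2+tk,\qquad H\varrho'=a^2+tk'.$$

Then $k<t<k'$ and $H^2<a^2+t^2$. Put $s=(a^2+t^2-H^2)^{1/2}$, and consider the point $P\in\mathbb R^5$ with

$$z=(t+s,0),\qquad u=((s-t)/2,0),\qquad w=H.$$

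The values of $Q$ between $P$ and the four corners are

$$s^2+H^2-a^2-t^2\ \text{(twice)},\quad s^2+(H-\varrho)^2-(t-k)^2,\quad s^2+(H-\varrho')^2-(t-k')^2.$$

All of them vanish. Since $k'>0$, we have $H\ne\varrho'$, and so $k<t+s<k'$. Thus $P$ divides the quadrilateral into four triangles of zero strain.

The four corners are affinely independent in $\mathbb R^5$, because $k/\varrho\ne k'/\varrho'$. The functional $u_1+z_1/2$ vanishes at them and equals $s\ne0$ at $P$. Hence the four equations for $P$ have independent differentials. By the implicit function theorem and compactness, the actual quadrilateral can be filled in the same way.

Fix one such filling for each of the finitely many classes of quadrilaterals from Step 2, and use it for the whole class. This defines an origami $q$, with $\hat q-\hat p=(0,r^{-1/2})+O(1)$ in the small charts. Hence (i) holds.

*Step 4. Heights.* In a small chart,

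$$Q_{\hat q}(\zeta,\zeta')\le-|\zeta-\zeta'|^2+O(1+|\zeta-\zeta'|),$$

whereas $Q_{\hat q}=0$ along a crease. So each crease has bounded length in these charts. Give it the height $A_v$ of a nearby node. In each chart, the heights then take finitely many values. The charts $(v,cB_v,A_v)$, with $c$ a large absolute constant, have all the required properties. □

**Remark 3.2.** Step 1 is a perturbation argument of the kind used in Ref. 11. Step 3 is a von Kármán analogue of the construction of Burago and Zalgaller (Ref. 12).

A *corner* is an origami on $\mathbb R^2$ which is positively homogeneous of degree one and has a vertex at the origin. Given heights, its creases can be rounded simultaneously outside a large disk. We call $\gamma>0$ *admissible* if, for every corner and every choice of heights, there exist $R_0$ and $c$ with the following property: for each $h>0$, some $c$-Lipschitz pair $p_h$ on $\mathbb R^2$, with $w_h\in H^2_{\rm loc}$, equals the rounded corner outside $R_0\mathbb D$ and satisfies

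$$F_h(p_h;R_0\mathbb D)\le ch^2(1+1/h)^\gamma.\tag{11}$$

**Lemma 3.2.** Let $\gamma$ be admissible, and let $q$ be of finite type. Then for all sufficiently small $\sigma>0$ and all $h>0$, there is a pair $\tilde p$, with $\tilde w\in H^2_{\rm loc}$, whose representation in the $j$th chart satisfies, on $\mathbb D$,

$$|\tilde p-q|\lesssim\sigma,\qquad|\nabla\tilde p|\lesssim1,$$

$$F_{h/A_j}(\tilde p;\mathbb D)\lesssim(h/A_j)^2\big[\sigma^{-1}+(1+\sigma A_j/h)^\gamma\big].$$

The constants and the bound on $\sigma$ depend only on $\gamma$, the list, and the constants in (b). If $q$ is given by Lemma 3.1, then (8) and (9) hold, and

$$F_h(\tilde p;E_j)\lesssim h^2\int_{E_j}\big[\sigma^{-1}+(1+\sigma A/h)^\gamma\big]m^2A^{-2},\tag{12}$$

with constants and a bound on $\sigma$ depending only on $\gamma$, $M$, and $r$.

**Proof.** Round each crease with $\sigma$ times its height. For each vertex, choose an $E_j$ containing it. In that chart, the vertex and its heights form one of finitely many corners, up to a translation and a motion. Within distance $R_0\sigma$ of the vertex, insert $\sigma p_{h'}(\cdot/\sigma)$, where $p_{h'}$ is given by (11) with $h'=h/(\sigma A_j)$.

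Since the list is finite, for small $\sigma$ these neighborhoods are disjoint, each meets only the strips of its own creases, and the strips are disjoint outside them. So $\tilde p$ is well defined. In a chart, a strip has zero strain, area $O(\sigma)$, and $|D^2\tilde w|\lesssim1/\sigma$. A vertex contributes $\lesssim\sigma^2h'^2(1+1/h')^\gamma$. Together with (b), this proves the first assertion.

For the second, use (7), Lemma 3.1, and $|B^{-1}|\approx m^{1/2}/A$. The terms $|\nabla w|$ in (9) arise from undoing the motion, whose slope in the chart is $-\nabla\hat w+O(1)$. The lower bound in (8) follows from Lemma 3.1(i) when $\sigma$ is small. □

**Lemma 3.3.** After a motion and possibly a reflection, every corner satisfies $w(z)>0$ for all $z\ne0$.

**Proof.** If the convex hull of $\{(z,w(z))\mid|z|=1\}$ does not contain the origin, the result follows by separation. Otherwise, there are finitely many $z_i\ne0$ with $\sum z_i=0$ and $\sum w(z_i)=0$. Since $Q(z,p(z))=0$ for all $z$,

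$$\sum_iQ_p(z,z_i)=-2z\cdot\sum_iu(z_i).$$

Each term on the left is nonpositive, and the right side is linear in $z$. Hence $Q_p(z,z_1)=0$ for all $z$, and $w$ is affine on every segment starting at $z_1$. So all creases lie on the line through $0$ and $z_1$. Then the origin is not a vertex, which is a contradiction. □

Let $p_*=(u_*,w_*)$ be a corner normalized as in Lemma 3.3. Its sectors have angles less than $\pi$. Round it with sufficiently small heights, obtaining $p_0=(u_0,w_0)$ on $\{w_*\ge1/4\}$. Then $p_0$ is uniformly close to $p_*$, and $w_0$ has positive radial derivative. For the rest of this section, put

$$d=1-w_0,\qquad U_0=\{0<d<1/2\}.$$

The ring $U_0$ is crossed by the bands and by the flat *gaps* between the strips.

**Lemma 3.4.** There is a pair $p$ on $U_0$, as uniformly close to $p_0$ as we wish, such that $(p,A)$ is $M$-regular for some $M$, where $A=d^2(1-2d)$, and

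$$m\approx d^2,\qquad|p-p_0|\lesssim d^2,\qquad|\nabla(p-p_0)|\lesssim d.$$

**Proof.** Fix $k>0$ such that every band has width at least $10k$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. In a band, let $x_1,x_2$ be the distances to its edges, and put

$$\beta=\pm d^2\chi(x_1/(kd))\,\chi(x_2/(kd)),$$

with the sign that makes $\beta D^2w_0\ge0$. Put $\beta=0$ in the gaps. Call a point of a band *deep* if $x_1,x_2\ge kd$.

Let $H$ be smooth, with $H=0$ on $(-\infty,-3]$, $H'>0$ on $[-2,\infty)$, and $H(t)=-1/t$ for $t\ge1$. For each edge of each band, let $x$ be the signed distance from the line of that edge, negative in the band, and put

$$G(x,d)=d^3H(x/(kd)),\qquad v=G\nabla x.$$

We use this formula from the middle of the band, across the edge and the adjoining gap if there is one, into the next band. In the middle third of that next band, we cut $v$ off with a fixed smooth function. Elsewhere, $v=0$. Let $V$ be the sum of these finitely many fields, and define

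$$p=\big(u_0-\epsilon\beta\nabla w_0-\epsilon\theta V,\ w_0+\epsilon(d^3+\beta)\big).$$

Since $S(p_0)=0$ and $\nabla w_0=-\nabla d$, we have

$$S(p)=-\epsilon\Gamma+\epsilon^2\nabla(d^3+\beta)\otimes\nabla(d^3+\beta),$$

$$\Gamma=6d^2\nabla d\otimes\nabla d+2\beta D^2w_0+\theta(\nabla V+\nabla V^T).$$

Let $a=d$ in the bands. In a gap, let $a=d+\min\{x,x'\}$, where $x,x'$ belong to its two edges. We claim that, for small $\theta>0$,

$$\Gamma\approx d^2\nabla d\otimes\nabla d+d^4a^{-2}I.\tag{13}$$

In a strip and its adjoining gaps, $w_0$ has a constant positive derivative in the direction of the crease. So $\nabla d$ is uniformly independent of the normal to the strip. At deep points, the first two terms of $\Gamma$ therefore sum to $\approx d^2I$, while $\nabla V=O(d^2)$. This gives (13) there.

At any other point, each field $v$ which is present has $x\ge-kd$ and is not being cut off. It satisfies

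$$\nabla v+\nabla v^T=2G_x\nabla x\otimes\nabla x+G_d(\nabla x\otimes\nabla d+\nabla d\otimes\nabla x),$$

$$G_x\approx\frac{d^4}{(d+|x|)^2},\qquad|G_d|\lesssim\frac{d^3}{d+|x|}.$$

For small $\theta$, the mixed terms in $\Gamma$ are absorbed by $\theta G_x\nabla x\otimes\nabla x$ and $d^2\nabla d\otimes\nabla d$. The field belonging to the nearest edge supplies the last term of (13). This proves the claim.

Since $\nabla\beta=O(d)$ vanishes in the gaps, $-S(p)\approx\epsilon\Gamma$ for small $\epsilon$. Fix such an $\epsilon$. The ellipse $B(z)\mathbb D$ is then comparable with a rectangle having sides $(1-2d)d$ along $\nabla d$ and $(1-2d)a$ perpendicular to it.

It remains to check regularity. Where $a\lesssim d$, it suffices that $|D^2w|\lesssim1$ and $|\nabla S(p)|\lesssim d$. These bounds hold because $\beta$ vanishes near the lines where $D^2w_0$ jumps. Where $a/d$ is large, a small multiple of the ellipse stays in a gap. There, $\beta=0$ and $(x,d)$ are affine coordinates. In the bounds for $G$ and its derivatives, each $\partial_x$ costs a factor $\lesssim1/a$ and each $\partial_d$ a factor $\lesssim1/d$, which is what regularity requires. The condition on $\log A$ and the remaining estimates follow from the formulas. □

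**Lemma 3.5.** Every $\gamma>0$ is admissible.

**Proof.** Multiplying a rounded corner by a fixed cutoff function shows that $2$ is admissible. It therefore suffices to prove that, if $\gamma$ is admissible, then so is $\gamma/(1+\gamma)$.

Property (11) is invariant under motions, reflection, and a common rescaling of the heights. So we may work with $p_*$ and $p_0$ as above. By Lemmas 3.4 and 3.1, there is an origami $q$ of finite type on $U_0$, which we can take as uniformly close to $p_*$ as we wish.

We fill the hole of the ring by a cone, as in Brehm's extension argument (Ref. 13). For $c$ near $3/2$, let

$$\phi(z)=2u_q(z)\cdot z+(w_q(z)-c)^2.$$

With $p_*$ in place of $q$, this function would be $c^2-2cw_*$. Hence $\phi>0$ on $\{w_*=2/3\}$ and $\phi<0$ on $\{w_*=5/6\}$.

Only finitely many polygons of $q$ meet the region between these curves. On each of them, $\phi$ is affine, with constant term $(w_q^0-c)^2$, where $w_q^0$ is the constant term of $w_q$. Choose $c$ so that all these numbers are positive. Then $\phi(z)/|z|$ is strictly decreasing along rays in this region, and the zero set of $\phi$ is a closed polygonal curve meeting each ray once. Inside it, replace $q$ by linear interpolation along rays to the value $(0,c)$ at the origin. On each new triangle, $Q$ vanishes along all three sides.

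We obtain an origami $q'$ on the whole region $U$ enclosed by $\{d=0\}$, equal to $q$ near $\partial U$. It is of finite type. Indeed, we keep the charts of $q$ near $\partial U$, add finitely many others, and assign arbitrary heights to the finitely many new or altered creases.

Apply Lemma 3.2 to $q'$. Near $\partial U$, we have $m\approx A\approx d^2$. Summing (12) over the charts there and adding the finitely many others, we get

$$F_h(\tilde p;U)\lesssim h^2\big[\sigma^{-1}+(1+\sigma/h)^\gamma\big].$$

By (8), (9), and Lemma 3.4, we have $|\tilde p-p_0|\lesssim d^2$ and $|\nabla(\tilde p-p_0)|\lesssim d$ near $\partial U$. So the extension of $\tilde p$ by $p_0$ is Lipschitz uniformly in $h$, and $\tilde w\in H^2_{\rm loc}(\mathbb R^2)$. Taking for $\sigma$ a small multiple of $\min\{1,h\}^{\gamma/(1+\gamma)}$ gives (11) with exponent $\gamma/(1+\gamma)$. □

**Proof of Theorem 3.1.** By Lemma 3.5, we may apply Lemmas 3.1 and 3.2 with fixed small $r$ and $\sigma$. Each $E_j$ meeting $V$ is contained in $V^+$. Summing (12) over these $j$ gives (10). □

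## 4. Existence Results for Large Post-Critical States

We can now show that the estimate of Theorem 2.1 is attained, up to an arbitrarily small power of $\lambda$.

**Theorem 4.1.** Let $\Omega$ be bounded and convex, let $L$ satisfy (1), and let $\Phi$ be given by (2). There is a constant $c$ such that, for each $\varepsilon>0$ and all sufficiently large $\lambda$, every minimizer $w$ of $J$ on $K$ solves NCP, and each of the quantities

$$-J(w),\qquad N(w)^2,\qquad\lambda\int_\Omega|\nabla w|^2$$

lies between $\lambda^{-\varepsilon}\Phi(\lambda)$ and $c\,\Phi(\lambda)$.

**Proof.** By Theorem 2.1 and (1), it suffices to prove the lower bound for $-\min_KJ$. Fix $\epsilon\in(0,1/2)$, let $\delta>0$ be small, and put $\Lambda=\delta^{-\epsilon}$. Constants may now depend on $\epsilon$. Again, $d$ denotes the distance to $\partial\Omega$.

*Step 1. Choice of caps.* We have $2\delta\le\ell(s,\delta)\le|\partial\Omega|$. So for some $a\ge\delta$, the set $\{a<\ell(\cdot,\delta)\le2a\}$ carries a proportion $\gtrsim1/|\log\delta|$ of $\int\ell^6$. Take a maximal disjoint family of arcs $\alpha(n,\delta)$ with lengths in $(a,2a]$, and let $k$ be their number. Then

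$$ka^7\gtrsim|\log\delta|^{-1}\int_{\partial\Omega}\ell(s,\delta)^6ds.\tag{14}$$

The corresponding caps are disjoint and have diameter at most $2a$.

Each cap has area $\gtrsim a\delta$. To see this, consider its sections parallel to the supporting line. Since $\Omega$ contains a fixed disk, each section has a point within $O(\delta)$ of a given point of support, and the deepest section has length $\gtrsim\delta$. By concavity, no section is more than twice as long as the deepest one. Hence that one has length $\gtrsim a$, and the claim follows.

Therefore, the $i$th cap contains an ellipse $3Z_i$, where $Z_i$ has center $z_i$ and semiaxes $c_0a$ and $c_0\delta$, parallel and perpendicular to the supporting line. Here, $c_0\in(0,1/2)$ is fixed. In this cap, use orthonormal coordinates $(x,y)$ centered at $z_i$, with $y$ pointing inward, and put $X=x/(c_0a)$ and $Y=y/(c_0\delta)$. Let $\omega=1-X^2-Y^2$ on $Z_i$, and let $\omega=0$ outside the ellipses. Finally, put

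$$\mu=\delta/a\le1,\qquad\rho=1+\omega^2/\mu.$$

*Step 2. A compressive displacement.* Define

$$\Psi=a^2\sum_i\Big(1+\frac{|z-z_i|^2}{a^2}\Big)^{(1+\epsilon)/2},\qquad\tau=\sum_i\Big(1+\frac{|z-z_i|^2}{a^2}\Big)^{(\epsilon-1)/2}.$$

Then $D^2\Psi\approx\tau I$ and $|D^3\Psi|+|\nabla\tau|\lesssim\tau/(a+d)$. On the $i$th cap, $\tau\approx\tau(z_i)\ge1$.

A convex curve has length at most $2\pi R$ inside a disk of radius $R$. In particular, a disk of radius $R\ge a$ contains $\lesssim R/a$ of the points $z_i$. The level curves of $d$ are also convex. Hence

$$\tau\lesssim\Lambda,\qquad\int_{\{d=t\}}\tau\,ds\lesssim\Lambda ka,\quad\text{for all }t>0.\tag{15}$$

Let

$$g_i=\int_Y^\infty(Y'-Y)(1-X^2-Y'^2)_+^4\,dY'.$$

This function is $C^3$, and it vanishes in $\Omega$ outside the $i$th cap. On the cap, its derivatives of order at most three in $(X,Y)$ are bounded. Consider the pair $p=(u,0)$, where

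$$u=-\nabla\Psi+\theta a^2\sum_i\tau(z_i)(\partial_xg_i,-\partial_yg_i),$$

each term being written in the coordinates of its cap. The $i$th term has no shear strain. Moreover, $a^2\partial_x^2g_i=O(1)$ and $a^2\partial_y^2g_i=\omega^4/(c_0\mu)^2$ on the cap. So for a small fixed $\theta>0$,

$$-S(p)\approx\tau\operatorname{diag}(1,\rho^2),\qquad m\approx\tau\rho^2.$$

Outside the ellipses, $\rho=1$ and the choice of coordinates is immaterial. Put

$$b=\min\{d,\ \delta(\mu^{1/2}+\omega)+(d-\delta)_+\},\qquad A=\tau^{1/2}\rho b.$$

We claim that $(p,A)$ is $M$-regular, with $M$ independent of $\delta$. The ellipse $B(z)\mathbb D$ is comparable with a rectangle of sides $\rho b$ and $b$. There are two cases.

(a) $z\in Z_i$. Here $d\approx\delta$. With $\kappa=\mu^{1/2}+\omega(z)$, we have

$$b\approx\delta\kappa,\qquad\rho\approx\kappa^2/\mu,\qquad\rho b\lesssim a\kappa.$$

So $X$ and $Y$ have derivatives $O(\kappa)$ in the chart. On $2Z_i$, the functions $\omega$, $a^2\partial_x^2g_i$, $\log\tau$, $D^2\Psi/\tau(z_i)$, and $d/\delta$ have bounded Lipschitz constants in $(X,Y)$. For the last one, this holds because it is concave and bounded on $3Z_i$. The required bounds follow.

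(b) $z\notin\bigcup Z_i$. Here the ellipse is comparable with a disk of radius $b\le d$, and $b$ has a bounded Lipschitz constant. If a small multiple of this disk meets a cap, then $b\lesssim\delta$. If it meets some $Z_i$, then $b\lesssim\delta\mu^{1/2}$ and $\omega\lesssim\mu^{1/2}$ on it. The required bounds follow again.

*Step 3. The test function.* Apply Theorem 3.1 with

$$h=c_0\delta\mu^2=c_0\delta^3/a^2,\qquad\gamma=\epsilon/4,\qquad V=\{d\ge h\}.$$

Increasing $M$ if necessary, we have $V^+\subset\{d\ge h/2\}$. Since $A/h\lesssim\delta^{-4}$, we have $(1+A/h)^\gamma\lesssim\Lambda$. Also, $m^2A^{-2}\approx\tau\rho^2b^{-2}$.

The integral of the last function over the ellipses is

$$\lesssim\Lambda ka\delta(\mu\delta)^{-2}\approx\Lambda ka/h.$$

By (15) and the coarea formula, its integral over the rest of $V^+$ is

$$\lesssim\Lambda ka\int_{h/2}^\infty\big[t^{-2}+(\delta\mu^{1/2}+(t-\delta)_+)^{-2}\big]dt\lesssim\Lambda ka/h.$$

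Thus $F_h(\tilde p;V)\lesssim\Lambda^2kah$.

Let $\chi$ be a smooth cutoff function, equal to $0$ for $d\le h$ and to $1$ for $d\ge2h$, with $0\le\chi\le1$ and $|D^j\chi|\lesssim h^{-j}$ for $j=1,2$. Put

$$W=\chi\tilde w,\qquad p'=(u+\chi(\tilde u-u),W).$$

By (8), $W\ge0$. Since $W$ has compact support, $W\in K$.

The layer $\{d<2h\}$ misses the ellipses, and $A=\tau^{1/2}d$ there. By (8) and (9), in this layer

$$|S(p')|\lesssim\tau,\qquad|D^2W|\lesssim\chi|D^2\tilde w|+\tau^{1/2}/h.$$

So (15) gives $F_h(p';\Omega)\lesssim\Lambda^2kah$.

Since $\operatorname{cof}D^2\varphi$ is divergence free, we may replace $\nabla W\otimes\nabla W$ by $S(p')$ in (3). Hence $N(W)\le\|S(p')\|_{L^2}$. With $G=ka^3/\delta$, we have proved that

$$\|W\|^2\lesssim\Lambda^2\delta^{-2}G,\qquad N(W)^2\lesssim\Lambda^2\delta^{-2}h^2G.\tag{16}$$

On the other hand, (8) gives $W\gtrsim a$ on $\frac12Z_i$. A segment starting there in the direction of decreasing $y$ stays in the cap and reaches $\partial\Omega$ within distance $\delta$. Therefore

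$$\int_\Omega|\nabla W|^2\gtrsim G.\tag{17}$$

*Step 4. Conclusion.* By (1), (16), and (17),

$$J(tW)\le t^2G\big[c_3\delta^{-2-2\epsilon}(1+t^2h^2)-c_4\lambda\big].$$

Choose $t=1/h$, and define $\delta$ by $4c_3\delta^{-2-2\epsilon}=c_4\lambda$. For large $\lambda$, we have $\delta\ge\lambda^{-1/2}$. Then by (14),

$$-\min_KJ\gtrsim\lambda Gh^{-2}\approx\lambda\delta^{-7}ka^7\gtrsim\frac{\lambda^{1+7/(2+2\epsilon)}}{\log\lambda}\int_{\partial\Omega}\ell(s,\lambda^{-1/2})^6ds.$$

Since $\epsilon$ is arbitrary, the result follows. □

**Remark 4.1.** The lower bound cannot hold for all solutions, since $w=0$ always solves NCP. We do not know whether the factor $\lambda^{-\varepsilon}$ can be replaced by a constant for every convex plate.

**Remark 4.2.** Since $T(0)=0$, pseudo-monotonicity of $T$ would give $\langle w,T(w)\rangle\ge0$ on $K$, and hence $J\ge0$ on $K$. So the states found here lie outside the scope of Ref. 1, Theorem 4.2.

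## 5. Some Applications

In this section, we evaluate $\Phi$ for particular plates and locate the deformation. Lemma 2.1 and the bound $\ell\le|\partial\Omega|$ show that every convex plate satisfies

$$\lambda^3\lesssim\Phi(\lambda)\lesssim\lambda^{9/2}.$$

**Theorem 5.1.** Let $L$ satisfy (1), and let $w_\lambda$ minimize $J$ on $K$. Then

$$J(w_\lambda)=-\lambda^{e+o(1)}\quad\text{and}\quad\|\nabla w_\lambda\|_{L^2}=\lambda^{(e-1)/2+o(1)},\qquad\text{as }\lambda\to\infty,$$

under each of the following conditions:

(i) $\partial\Omega$ is $C^2$ with positive curvature, and $e=3$.

(ii) $\Omega$ is convex, $\partial\Omega$ contains a segment, and $e=9/2$.

(iii) $\Omega=\{|x|^k+|y|^k<1\}$ for a real number $k\ge2$, and $e=\max\{3,\ 9/2-7/(2k)\}$.

**Proof.** In case (i), $\ell(s,\delta)\approx\delta^{1/2}$. In case (ii), $\ell(s,\delta)\approx1$ on the segment.

In case (iii), the curvature is positive away from the four points on the axes. Near each of these, the boundary is a graph with second derivative $\approx|x|^{k-2}$. An arc of length $a$ through the point with abscissa $x$ deviates from the best supporting line by $\approx a^2(a+|x|)^{k-2}$. Hence

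$$\ell\approx\min\{\delta^{1/k},\ \delta^{1/2}|x|^{1-k/2}\}.$$

So $\int\ell^6$ is of order $\delta^3$, $\delta^3|\log\delta|$, or $\delta^{7/k}$, according as $k<7/3$, $k=7/3$, or $k>7/3$. In each case, the result follows from Theorem 4.1. □

Next, we show that the additional growth caused by a flat edge takes place near the boundary.

**Theorem 5.2.** Let $\Omega$ be bounded and convex, let $L$ satisfy (1), and let $\Omega'$ be open with closure in $\Omega$. For large $\lambda$, every solution of NCP satisfies

$$\int_{\Omega'}|\nabla w|^2\le c(\Omega')\,\Phi(\lambda)^{2/3}.$$

In particular, if $\partial\Omega$ contains a segment, then the minimizers of $J$ on $K$ satisfy

$$\int_{\Omega'}|\nabla w_\lambda|^2\le\lambda^{-1/2+o(1)}\int_\Omega|\nabla w_\lambda|^2.$$

**Proof.** Let $\psi=\max\{|z|^2-c,\,-c'd(z)\}$, where $c>\sup_\Omega|z|^2$ and $c'$ is so large that the first entry is the larger on $\Omega'$. Apply Lemma 2.3 with constant $\nu$ and $\eta=\Phi(\lambda)^{-1/3}$, and use Theorem 2.1(ii). The second assertion then follows from Theorem 5.1(ii). □

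**Remark 5.1.** Theorem 2.1(i) holds on all of $E$, and the test function of Section 4 is nonnegative with compact support. So Theorems 4.1, 5.1, and 5.2 remain true with $E$ in place of $K$, that is, for the von Kármán equation $T(w)=0$. For a convex plate under (1), neither the support nor the choice between clamped and simply supported edges affects the exponents.
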